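# A Short Proof of Strong Convergence of the Synchronal and Cyclic Algorithms for Hierarchical Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the synchronal and cyclic algorithms for a hierarchical fixed point problem converge strongly in a real Hilbert space. We consider finitely many nonexpansive mappings with a common fixed point, under the usual restrictions on the constants. The step sizes $\alpha_n$ tend to zero and have bounded variation and divergent sum, and $\beta_n=o(\alpha_n)$. In the cyclic case, every fixed point of the composition must be a common fixed point. One separation argument and Dirichlet's test replace the asymptotic regularity estimate, weak compactness, and the demiclosedness principle. No condition on the variation of $\beta_n$ is needed. An example shows that the one on $\alpha_n$ cannot simply be omitted.

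## 1. Introduction

Throughout, $C$ is a closed convex subset of a real Hilbert space $H$. To exclude trivialities, $C$ has at least two points. A mapping $B:C\to H$ is *$k$-Lipschitzian* if $\|Bx-By\|\le k\|x-y\|$ on $C$, and *nonexpansive* if one can take $k=1$. It is *$\eta$-strongly monotone* if $\langle Bx-By,x-y\rangle\ge\eta\|x-y\|^2$ on $C$. We write $\operatorname{Fix}(T)$ for the fixed point set of $T$.

The problem considered here is a variational inequality over $\Omega=\bigcap_{i=1}^N\operatorname{Fix}(T_i)$: find $x^*\in\Omega$ with

$$\langle(\gamma V-\mu B)x^*,\,p-x^*\rangle\le0\qquad\forall p\in\Omega. \tag{1}$$

Its data satisfy the following hypothesis.

**(H)** The mappings $S,T_1,\dots,T_N:C\to C$ are nonexpansive and $\Omega\ne\emptyset$. The mapping $V:C\to H$ is $l$-Lipschitzian with $l\ge0$. The mapping $B:C\to H$ is $k$-Lipschitzian and $\eta$-strongly monotone with $k,\eta>0$. Finally, $0<\mu<2\eta/k^2$, $\gamma>0$, and $\gamma l<\tau:=\mu(\eta-\mu k^2/2)$.

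Iterative methods for such problems descend from the iteration of Halpern [2], studied further by Wittmann [3] and Bauschke [4], and from Yamada's hybrid steepest descent method [5]. In 2010, Tian [6] combined the latter with the viscosity method. Yao et al. [7] and then Wang and Xu [8] studied schemes with an inner step involving $S$. Tian and Di [9] treated finite families by synchronal and cyclic schemes.

These lines of work were joined in [1]. Starting from $x_1\in C$, put $y_n=\beta_nSx_n+(1-\beta_n)x_n$. The *synchronal algorithm* is

$$x_{n+1}=P_C\big(\alpha_n\gamma Vx_n+(I-\alpha_n\mu B)Ty_n\big),\qquad T=\sum_{i=1}^N\omega_iT_i, \tag{2}$$

where $\omega_i>0$ and $\sum_i\omega_i=1$. The *cyclic algorithm* is

$$x_{n+1}=P_C\big(\alpha_n\gamma Vx_n+(I-\alpha_n\mu B)T_{[n]}y_n\big), \tag{3}$$

where $[n]\in\{1,\dots,N\}$ is congruent to $n$ modulo $N$.

**Theorem 1** ([1, Theorems 8 and 11]). *Assume* (H) *and*

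* (C1) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$;
* (C2) $\beta_n\in[0,1)$, $\beta_n/\alpha_n\to0$;
* (C3) $\sum|\alpha_{n+1}-\alpha_n|<\infty$;
* (C4) $\sum|\beta_{n+1}-\beta_n|<\infty$.

*Then algorithm* (2) *converges strongly to the unique solution of* (1). *So does algorithm* (3), *provided that $T_N\cdots T_1$ and its cyclic permutations all have fixed point set $\Omega$.*

The shortest earlier route that we know uses a comparison argument, as in Suzuki [10] and Aoyama and Kimura [11], to pass to Halpern's iteration. It then applies the theorems of Wittmann and Bauschke, for which see also [12, Theorem 30.1]. Like the proof in [1], the standard proofs of those theorems first establish asymptotic regularity, $x_{n+N}-x_n\to0$, by a separate recursion. They then use weak compactness and demiclosedness to obtain

$$\limsup_{n\to\infty}\langle(\gamma V-\mu B)x^*,x_n-x^*\rangle\le0. \tag{4}$$

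Weak compactness can be avoided by proof mining [13] or by using Browder's approximating curve [14, 15], but those arguments still require asymptotic regularity.

In this paper we skip both asymptotic regularity and (4). It is enough to have the bound in (4) *up to a sequence with bounded partial sums*, because Dirichlet's test disposes of such a sequence. This weaker bound follows from the separation of a point from a convex set (Lemma 4). The resulting proof rests on a single recursion and uses no weak topology, no convergent subsequences, and no earlier convergence theorem for these iterations. Apart from elementary properties of projections, only Banach's contraction principle is quoted. Theorems 5 and 7 contain Theorem 1 and do not assume (C4).

## 2. Preliminaries

The metric projection $P_D$ onto a nonempty closed convex set $D\subset H$ is nonexpansive. A point $y\in D$ equals $P_Dx$ exactly when

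$$\langle x-y,\,y-z\rangle\ge0\qquad\forall z\in D. \tag{5}$$

The first two lemmas are standard. We include their proofs for completeness.

**Lemma 2.** *Assume* (H). *For $t\in[0,1]$, the mapping $I-t\mu B$ is $(1-t\tau)$-Lipschitzian. Problem* (1) *has exactly one solution.*

*Proof.* Expanding the square gives

$$\|(I-\mu B)x-(I-\mu B)y\|^2\le(1-2\tau)\|x-y\|^2\le(1-\tau)^2\|x-y\|^2,$$

and in particular $\tau\le1/2$. The first claim follows from $I-t\mu B=(1-t)I+t(I-\mu B)$.

A point $p\in C$ is fixed by $T_i$ exactly when $\|p-T_iz\|^2\le\|p-z\|^2$ for all $z\in C$; for sufficiency, take $z=p$. These inequalities are affine in $p$, so $\Omega$ is closed and convex. By (5), the solutions of (1) are the fixed points of $P_\Omega(I-\mu B+\gamma V)$, which is a $(1-\tau+\gamma l)$-contraction of $\Omega$. ∎

**Lemma 3** (Dirichlet's test). *If $\alpha_n\to0$, $\sum|\alpha_{n+1}-\alpha_n|<\infty$, and $\{b_n\}$ has bounded partial sums, then $\sum\alpha_nb_{n+1}$ converges.*

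*Proof.* With $s_n=b_1+\dots+b_n$, we have

$$\alpha_nb_{n+1}=(\alpha_{n+1}s_{n+1}-\alpha_ns_n)+(\alpha_n-\alpha_{n+1})s_{n+1}. \tag{6}$$

The first term telescopes and the second is absolutely summable. ∎

The next lemma carries the proof. Its hypothesis is $z_{n+1}-Wz_n\to0$, which the algorithms supply at once, rather than $z_n-Wz_n\to0$.

**Lemma 4.** *Let $W:C\to C$ be nonexpansive, and let $x^*\in\operatorname{Fix}(W)$ and $u\in H$ satisfy $\langle u,p-x^*\rangle\le0$ for all $p\in\operatorname{Fix}(W)$. Let $\{z_n\}\subset C$ be bounded, with $z_{n+1}-Wz_n\to0$. Then for each $\varepsilon>0$ there is a real sequence $\{b_n\}$ with bounded partial sums such that*

$$\langle u,z_n-x^*\rangle\le\varepsilon+b_n\qquad\text{for all large }n.$$

*Proof.* Replacing $W$ by $WP_C$, which has the same fixed points, and translating, we may assume that $C=H$ and $x^*=0$. Put $\delta=\varepsilon/2$. Let $K$ be the set of all $v\in H$ such that

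$$\limsup_{n\to\infty}\big(\langle v,z_n\rangle-b_n\big)\le\delta$$

for some $\{b_n\}$ with bounded partial sums. This set is convex and contains $0$. Since $\{z_n\}$ is bounded, it suffices to show that $u\in\overline K$.

Suppose not. By (5), the vector $p=u-P_{\overline K}u$ satisfies

$$\langle v,p\rangle<\langle u,p\rangle\qquad\forall v\in K. \tag{7}$$

Taking $v=0$ gives $\langle u,p\rangle>0$, so we can rescale $p$ to have $\langle u,p\rangle=\delta$. By the hypothesis on $u$, we have $Wp\ne p$. As $\|Wp\|\le\|p\|$, it follows that $\rho:=\langle p-Wp,p\rangle>0$.

The sequence $h_n=\frac12\|z_n-Wp\|^2$ is bounded, and

$$\begin{aligned}\langle p-Wp,z_n\rangle-\rho&=\langle p-Wp,z_n-p\rangle\le h_n-\tfrac12\|z_n-p\|^2\\&\le h_n-\tfrac12\|Wz_n-Wp\|^2=h_n-h_{n+1}+o(1).\end{aligned}$$

Hence $v=(\delta/\rho)(p-Wp)$ belongs to $K$, with $b_n=(\delta/\rho)(h_n-h_{n+1})$. But $\langle v,p\rangle=\delta=\langle u,p\rangle$, contrary to (7). ∎

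The lemma is modeled on Riesz's proof of the mean ergodic theorem [16], in which vectors orthogonal to the fixed space are approximated by vectors $p-Wp$. Telescoping $\|z_n-Wp\|^2$ is a familiar device of nonlinear ergodic theory [17, 18]. The closest argument for Halpern's iteration that we know is that of Shioji and Takahashi [14]. They obtain an averaged form of (4) with Banach limits and then upgrade it by asymptotic regularity. Our point is that no upgrade is needed.

## 3. Synchronal Algorithm

From now on (H) is in force and $x^*$ is the solution of (1). We set

$$u=(\gamma V-\mu B)x^*,\qquad c=\tau-\gamma l\in(0,1),\qquad\sigma=\|Sx^*-x^*\|,\qquad r_n=\|x_n-x^*\|.$$

**Theorem 5.** *Under* (H) *and* (C1)–(C3), *the sequence generated by* (2) *from any $x_1\in C$ converges strongly to $x^*$.*

*Proof.*

*Step 1. The sequence $\{x_n\}$ is bounded, $x_{n+1}-Tx_n\to0$, and*

$$r_{n+1}^2\le(1-c\alpha_n)r_n^2+2\alpha_n\langle u,x_{n+1}-x^*\rangle+o(\alpha_n). \tag{8}$$

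This is the usual estimate. It uses only that $T:C\to C$ is nonexpansive and fixes $x^*$. Write (2) as $x_{n+1}=P_Cw_n$. Then

$$w_n-x^*=\alpha_n\gamma(Vx_n-Vx^*)+\big[(I-\alpha_n\mu B)Ty_n-(I-\alpha_n\mu B)x^*\big]+\alpha_nu.$$

Since $\|Ty_n-x^*\|\le\|y_n-x^*\|\le r_n+\beta_n\sigma$, Lemma 2 bounds the norm of the sum of the first two terms by $(1-c\alpha_n)r_n+\beta_n\sigma$. By (5),

$$r_{n+1}^2\le\langle w_n-x^*,x_{n+1}-x^*\rangle\le\big((1-c\alpha_n)r_n+\beta_n\sigma\big)r_{n+1}+\alpha_n\langle u,x_{n+1}-x^*\rangle. \tag{9}$$

Consequently $r_{n+1}\le(1-c\alpha_n)r_n+c\alpha_nM$, where $M=(\|u\|+\sigma\sup_n\beta_n/\alpha_n)/c$. Thus $r_n\le\max\{r_1,M\}$ for all $n$. Now (8) follows from (9), (C2), and $2r_nr_{n+1}\le r_n^2+r_{n+1}^2$. Finally, as $Tx_n\in C$,

$$\|x_{n+1}-Tx_n\|\le\|w_n-Tx_n\|\le\alpha_n\|\gamma Vx_n-\mu BTy_n\|+\beta_n\|Sx_n-x_n\|\to0.$$

*Step 2. For each $\varepsilon>0$ there is a sequence $\{b_n\}$ with bounded partial sums such that*

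$$\langle u,x_n-x^*\rangle\le\varepsilon+b_n\qquad\text{for all large }n. \tag{10}$$

If $Tp=p$, then $\sum_i\omega_i(T_ip-p)=0$, and so

$$\sum_i\omega_i\|T_ip-p\|^2=\sum_i\omega_i\|T_ip-x^*\|^2-\|p-x^*\|^2\le0.$$

This gives the well-known equality $\operatorname{Fix}(T)=\Omega$. By (1) and Step 1, Lemma 4 applies with $W=T$ and $z_n=x_n$.

*Step 3. We have $r_n\to0$.*

Fix $\varepsilon>0$ and take $\{b_n\}$ from Step 2. By Lemma 3, the tails $e_n=\sum_{j\ge n}\alpha_jb_{j+1}$ exist and tend to $0$. Put

$$a_n=r_n^2+2e_n-3\varepsilon/c.$$

Since $\alpha_nb_{n+1}=e_n-e_{n+1}$, inequalities (8) and (10) give, for all large $n$,

$$a_{n+1}\le(1-c\alpha_n)a_n+\alpha_n\big(2ce_n-\varepsilon+o(1)\big)\le(1-c\alpha_n)a_n.$$

As $\sum\alpha_n=\infty$, iterating yields $\limsup a_n\le0$, that is, $\limsup r_n^2\le3\varepsilon/c$. Since $\varepsilon$ was arbitrary, $r_n\to0$. ∎

**Remark 6.** Step 3 is the usual argument for recursive inequalities (see Xu [19]), applied with a conditionally convergent error. It needs only $\alpha_nb_{n+1}=e_n-e_{n+1}+o(\alpha_n)$ for some $e_n\to0$. By (6), this also holds with $e_n=-\alpha_ns_n$ when $\alpha_{n+1}/\alpha_n\to1$. That condition, which appears in [6], may therefore replace (C3).

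## 4. Cyclic Algorithm

Only Step 2 needs a new argument for algorithm (3). At no extra cost, we use Bauschke's condition [4] on the step sizes, which follows from (C3) by the triangle inequality. We also require the fixed point condition for just one composition, a reduction due to Suzuki [20].

**Theorem 7.** *Assume* (H), (C1), (C2), *and*

$$\sum_{n=1}^\infty|\alpha_{n+N}-\alpha_n|<\infty,\qquad\operatorname{Fix}(T_N\cdots T_1)=\Omega. \tag{11}$$

*Then the sequence generated by* (3) *from any $x_1\in C$ converges strongly to $x^*$.*

*Proof.*

*Step 1.* Every $T_{[n]}$ is nonexpansive and fixes $x^*$, so Step 1 of Theorem 5 holds verbatim with $T_{[n]}$ in place of $T$. Thus $\{x_n\}$ is bounded, (8) holds, and $x_{n+1}-T_{[n]}x_n\to0$.

*Step 2.* For $1\le i\le N$, put $W_i=T_{[i+N-1]}\cdots T_{[i]}$. Clearly $\Omega\subset\operatorname{Fix}(W_i)$. For the converse, write $W_i=RQ$, where $Q=T_N\cdots T_i$ and $R=T_{i-1}\cdots T_1$, with $R=I$ if $i=1$. If $RQp=p$, then $Qp$ is fixed by $QR=T_N\cdots T_1$. Hence $Qp\in\Omega$ and $p=RQp=Qp\in\Omega$. So $\operatorname{Fix}(W_i)=\Omega$.

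By nonexpansiveness,

$$\|x_{n+N}-W_{[n]}x_n\|\le\sum_{j=n}^{n+N-1}\|x_{j+1}-T_{[j]}x_j\|\to0.$$

Given $\varepsilon>0$, apply Lemma 4 to $W_i$ and the sequence $x_i,x_{i+N},x_{i+2N},\dots$, for each $i$. This gives (10), with a sequence $\{b_n\}$ whose partial sums are bounded along each residue class modulo $N$.

*Step 3.* By (11) and Lemma 3, the series $\sum\alpha_nb_{n+1}$ converges along each residue class, and therefore converges. Step 3 of Theorem 5 now applies unchanged. ∎

## 5. Numerical Result

The following example can be solved exactly. It shows that (C3), which entered only through Dirichlet's test, cannot just be deleted from Theorem 5. For Halpern's iteration, the insufficiency of (C1) alone is known from Suzuki [21].

**Example 8.** Let $H=C=\mathbb R$, $N=1$, $T_1=-I$, $S=B=I$, and $V\equiv1$. Take $k=\eta=\mu=\gamma=1$, $l=1/4$, and $\beta_n=0$. Then (H) holds and $x^*=0$. Both algorithms reduce to

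$$x_{n+1}=\alpha_n-(1-\alpha_n)x_n.$$

Start from $x_1=1$. The formulas below follow by induction.

(a) If $\alpha_n=1/(n+1)$, then (C1)–(C3) hold. Here $x_{2m}=0$ and $x_{2m+1}=1/(2m+1)$, so $x_n\to0$.

(b) If $\alpha_{2m-1}=1/(4m-2)$ and $\alpha_{2m}=3/(4m+1)$, then (C1) and (C2) hold but (C3) fails. Here

$$x_{2m}=-\frac{m-1}{2m-1}\to-\frac12,\qquad x_{2m+1}=\frac{2m+1}{4m+1}\to\frac12.$$

*Table 1: The error $|x_n-x^*|$, computed from these formulas.*

| $n$ | Case (a) | Case (b) |
|---|---|---|
| 51 | 0.0196 | 0.5050 |
| 501 | 0.0020 | 0.5005 |
| 2001 | 0.0005 | 0.5001 |

## References

[1] The source paper, on synchronal and cyclic algorithms for a hierarchical fixed point problem, Theorems 8 and 11. The copy consulted shows neither title nor authors.

[2] B. Halpern, "Fixed points of nonexpanding maps," *Bull. Amer. Math. Soc.* 73 (1967), 957–961.

[3] R. Wittmann, "Approximation of fixed points of nonexpansive mappings," *Arch. Math.* 58 (1992), 486–491.

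[4] H. H. Bauschke, "The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space," *J. Math. Anal. Appl.* 202 (1996), 150–159.

[5] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," *Stud. Comput. Math.* 8, North-Holland, 2001, 473–504.

[6] M. Tian, "A general iterative algorithm for nonexpansive mappings in Hilbert spaces," *Nonlinear Anal.* 73 (2010), 689–694.

[7] Y. Yao, Y. J. Cho, and Y.-C. Liou, "Iterative algorithms for hierarchical fixed points problems and variational inequalities," *Math. Comput. Modelling* 52 (2010), 1697–1705.

[8] Y. Wang and W. Xu, "Strong convergence of a modified iterative algorithm for hierarchical fixed point problems and variational inequalities," *Fixed Point Theory Appl.* 2013, article 121.

[9] M. Tian and L. Di, "Synchronal algorithm and cyclic algorithm for fixed point problems and variational inequality problems in Hilbert spaces," *Fixed Point Theory Appl.* 2011, article 21.

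[10] T. Suzuki, "Moudafi's viscosity approximations with Meir–Keeler contractions," *J. Math. Anal. Appl.* 325 (2007), 342–352.

[11] K. Aoyama and Y. Kimura, "A note on the hybrid steepest descent methods," arXiv:1101.0881.

[12] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[13] F. Ferreira, L. Leuştean, and P. Pinto, "On the removal of weak compactness arguments in proof mining," arXiv:1810.01508.

[14] N. Shioji and W. Takahashi, "Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces," *Proc. Amer. Math. Soc.* 125 (1997), 3641–3645.

[15] N. Dumitru and L. Leuştean, "Rates of metastability for a generalization of the Halpern iteration," arXiv:2611.27798.

[16] F. Riesz, "Some mean ergodic theorems," *J. London Math. Soc.* 13 (1938), 274–278.

[17] J.-B. Baillon, "Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert," *C. R. Acad. Sci. Paris Sér. A* 280 (1975), 1511–1514.

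[18] W. Takahashi, "A nonlinear ergodic theorem for an amenable semigroup of nonexpansive mappings in a Hilbert space," *Proc. Amer. Math. Soc.* 81 (1981), 253–256.

[19] H.-K. Xu, "Iterative algorithms for nonlinear operators," *J. London Math. Soc.* 66 (2002), 240–256.

[20] T. Suzuki, "Some notes on Bauschke's condition," *Nonlinear Anal.* 67 (2007), 2224–2231.

[21] T. Suzuki, "Reich's problem concerning Halpern's convergence," *Arch. Math.* 92 (2009), 602–613.
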